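\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hangin}{\par\hangindent=.35cm\noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\vDelta}{\bm{\Delta}}
\newcommand{\one}{\bm{1}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mW}{\bm{W}}

\title{Exact Utility Propagation in ReLU Networks\\ with an Optimal Number of Backward Passes}
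\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The true utility of a weight is the change in loss caused by removing it. The utility propagation theorem of Elsayed and Mahmood (2024) obtains it by a backward recursion, provided that off-diagonal second derivatives and all higher derivatives vanish. In this paper, we introduce Exact Utility Propagation (EUP), a backward recursion that needs neither assumption and certifies its own output. In a ReLU network with width $n$, depth $L$, $m$ outputs, and Kaiming initialization, EUP returns the exact utility of every weight, with high probability, from $O(m+L\log^{3/2}n)$ backward passes. For fixed $L$ and $m$, its expected time is $O(n^2\log^{3/2}n)$, compared with $\Theta(n^4)$ for removing the weights one by one. We prove that $\Omega(L\log^{3/2}n)$ passes are necessary. We also study arbitrary learned weights of bounded spectral norm after one noisy update. With fixed depth and fixed scales of the noise and activations, $O(m+1/\epsilon)$ passes give the exact utility of all but an $\epsilon$ fraction of the weights in expectation, whatever the width, and this dependence on $\epsilon$ is optimal. Finally, we show that tanh networks admit no such savings, since they require $n-1$ passes.
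\end{abstract}

\section{Challenges of Utility Propagation}

A continual learner has to decide which of its weights to protect and which to change. Utility-based Perturbed Gradient Descent (UPGD, Elsayed \& Mahmood 2024) bases this decision on the \emph{true utility} of a weight, the amount by which the loss on the current sample grows when that weight is set to zero. Evaluating the definition takes one forward pass per weight, which a streaming learner cannot afford.

The \emph{utility propagation theorem} (Elsayed \& Mahmood 2024, Theorem 1) replaces these forward passes with one backward recursion. It assumes that the off-diagonal second derivatives vanish in all layers but the last, and that all derivatives of higher order vanish. Without these assumptions, the recursion approximates a second-order Taylor polynomial, which in turn approximates the utility.

Two obstacles stand in the way of removing the assumptions. First, an exact Hessian diagonal can be as hard to compute as a matrix product (Martens et al.\ 2012), and finite differences have no general analogue of backpropagation (Schost 2004). Second, in ReLU networks, derivatives do not determine the utility. For example, consider one ReLU unit with input $(1,1)$, weights $(-2,1)$, output $h$, and loss $h^2/2$. The loss is zero near these weights, so every Taylor estimate is zero. Yet the first weight has utility $1/2$.

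Our starting point is that few units of a wide ReLU network can be \emph{flipped}, that is, moved across their kink, by removing a weight that does not feed them directly. At width $n$, removing a weight moves its own unit by about $n^{-1/2}$ and each later unit by about $n^{-1}$. Up to logarithmic factors, only a constant number of units per layer are this close to the kink, and they are the same units for all weights. It should therefore suffice to propagate one extra signal for each of them.

In this paper, we turn this observation into a propagation theorem for any continuous activation and any loss (Theorem \ref{thm:eup}). The theorem accounts for flips that cause further flips, and it certifies that no flip was missed without forming the Jacobians between layers. We then bound its cost in ReLU networks at initialization (Theorem \ref{thm:init}) and during learning (Theorem \ref{thm:learn}), and we give lower bounds for both settings (Theorem \ref{thm:lower}).

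\section{Related Works}

\textbf{Approximating the Utility.}
First- and second-order estimates of utility come from pruning (Mozer \& Smolensky 1988, LeCun et al.\ 1989), where exhaustive evaluation serves as an expensive reference (Molchanov et al.\ 2016). The recursion of Elsayed and Mahmood (2024) builds on HesScale (Elsayed et al.\ 2024), which discards off-diagonal terms. Curvature propagation (Martens et al.\ 2012) estimates the Hessian diagonal without bias, but leaves the Taylor error. The same problem arises in attribution patching. Kram\'ar et al.\ (2024) recompute a local nonlinearity exactly, Zhang and Wang (2026) obtain a cubic error bound from a Hessian-vector product per component, and Zhang et al.\ (2026) correct the estimates using a sample of exact measurements. In these methods, the components that are not individually evaluated receive approximate values.

\textbf{Exact Computation in ReLU Networks.}
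The abs-normal form of Griewank (2013) represents a piecewise linear function by a triangular system with one variable per kink. Our Eq.\ \ref{eq:readout} is a system of this kind, restricted to a few units. Sotoudeh and Thakur (2019) compute the exact restriction of a network to a line segment. Applied directly to utilities, both approaches take at least one pass per unit. Separating stable from unstable units is standard in verification (e.g., Wong \& Kolter 2018), and counting units near their kinks is standard in the analysis of wide networks (e.g., Du et al.\ 2019, Hanin \& Rolnick 2019). We know of no earlier method that gives all true utilities of a deep network in near-linear time.

\textbf{Randomized Tools.}
Our certificate uses a Gaussian sketch (Johnson \& Lindenstrauss 1984) to estimate the coordinates of a vector, in the spirit of Charikar et al.\ (2002). Theorem \ref{thm:learn} is a smoothed analysis (Spielman \& Teng 2004) in which the learner supplies the noise. Our lower bounds use the matrix-vector model (e.g., Sun et al.\ 2019) and the usual conditioning of a Gaussian matrix on its products with vectors (e.g., Bayati \& Montanari 2011).

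\section{Method}

Our approach is to follow a few units exactly, linearize the others, and check that the linearization made no error. Consider a network with $\vh_0\doteq\vx$, $\va_l=\mW_l\vh_{l-1}$ for $1\le l\le L$, and $\vh_l=\sigma(\va_l)$ for $1\le l<L$, where $\sigma$ is continuous and acts element-wise. The sample loss is $\mathcal{L}=\ell(\va_L)$ for any function $\ell:\R^m\to\R$, which includes the target and any softmax.

A \emph{unit} is a pair $u=(l,i)$. We write $H$ for the set of hidden units, $N$ for their number, $Y$ for the set of output units, and $N_w$ for the number of weights. The vector $\one_i$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean or spectral norm. We count operations in exact real arithmetic.

The true utility of the weight $e=(l,i,j)$ is
\begin{align*}
U_e\doteq\mathcal{L}(\mathcal{W}_{\neg e})-\mathcal{L}(\mathcal{W}),
\end{align*}
where $\mathcal{W}_{\neg e}$ is the set of weights $\mathcal{W}$ with $W_{l,i,j}$ replaced by zero. Removing $e$ adds $t_e\doteq-W_{l,i,j}h_{l-1,j}$ to $a_{l,i}$. In the last layer, $U_e=\ell(\va_L+t_e\one_i)-\ell(\va_L)$ is computed directly and counts as certified. From now on, $l<L$.

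\subsection{Scalable Computation of the True Utility}

For a hidden unit $u$, let $d_u\doteq\sigma'(a_u)$, or $0$ if this derivative does not exist. Let $\mD_l$ be the diagonal matrix of these slopes in layer $l$. The error of linearizing $u$ is
\begin{align*}
\rho_u(z)\doteq\sigma(a_u+z)-\sigma(a_u)-d_uz.
\end{align*}
The \emph{margin} $\gamma_u\in[0,\infty]$ is the largest number such that $\rho_u(z)=0$ whenever $|z|\le\gamma_u$. For ReLU,
\begin{align}
\gamma_u=|a_u|,\qquad |\rho_u(z)|\le|z|\,\ind\{|a_u|\le|z|\}.\label{eq:relu}
\end{align}

We choose a \emph{tracked set} $S\subseteq H$ that contains all units of margin zero. We also draw a matrix $\mG$ with $q$ rows, one column $\mG_w$ for each $w\in H\setminus S$, and independent $\mathcal{N}(0,1/q)$ entries. Each unit $w$ receives a seed $\vz_w\in\R^{S\cup Y}\times\R^q$, which is $(\one_w,\bm0)$ if $w\in S\cup Y$ and $(\bm0,\mG_w/\gamma_w)$ otherwise. The backward recursion is
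\begin{align}
\vpsi_{l,i}\doteq\sum_k W_{l+1,k,i}\big(\vz_{l+1,k}+d_{l+1,k}\vpsi_{l+1,k}\big),\label{eq:recursion}
\end{align}
where the second term is omitted for $l=L-1$. It amounts to $P\doteq m+|S|+q$ ordinary backward passes, one per coordinate. We write $\vpsi_u[w]$ for the coordinate indexed by $w$, and $\vy_u$ for the last $q$ coordinates.

Now, let $e=(l,i,j)$ and $u=(l,i)$. Let $S_e$ consist of $u$ and the tracked units in layers after $l$. Going through the units $s\in S_e\setminus\{u\}$ in the order of their layers, we compute
\begin{align}
c_u&\doteq\sigma(a_u+t_e)-\sigma(a_u),\qquad
c_s\doteq\rho_s\Big(\sum_{s'\in S_e\text{ in earlier layers}}c_{s'}\vpsi_{s'}[s]\Big),\label{eq:readout}\\
\hat U_e&\doteq\ell\Big(\va_L+\sum_{s\in S_e}c_s\vpsi_s[Y]\Big)-\ell(\va_L).\label{eq:utility}
\end{align}
Keeping only the term $s=u$ and linearizing $\sigma$ and $\ell$ gives the first-order quantity $f_{l,i,j}$ propagated by Elsayed and Mahmood (2024).

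The last $q$ coordinates provide the certificate. Given $\delta\in(0,1)$ and $q\ge32\log(6N^2/\delta)$, we set
\begin{align}
\theta\doteq\sqrt{8\log(6N^2/\delta)/q}\le\tfrac12,\qquad M_u\doteq\|\mG^\top\vy_u\|_\infty+2\theta\|\vy_u\|.\label{eq:M}
\end{align}
We call $e$ \emph{certified} if $\sum_{s\in S_e}|c_s|M_s\le1$. Note that $\hat U_e$ does not depend on $\mG$, so one can take $q=0$ when no certificate is wanted. Algorithm \ref{alg:eup} collects these steps, which we call \emph{Exact Utility Propagation} (EUP).

\begin{algorithm}[ht]
\caption{EUP}\label{alg:eup}
\begin{algorithmic}
\State Given a network, a sample, a threshold $\gamma\ge0$, a sketch size $q$, and a failure probability $\delta$.
\State Run a forward pass, set $S\leftarrow\{u\in H:\gamma_u\le\gamma\}$, and sample $\mG$.
\For{$l$ in $\{L-1,...,1\}$}
\State Compute $\vpsi_{l,i}$ and $M_{l,i}$ for all $i$ by Eq.\ \ref{eq:recursion} and Eq.\ \ref{eq:M}.
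\For{each weight $e$ in layer $l$}
\State Compute $\hat U_e$ by Eq.\ \ref{eq:readout} and Eq.\ \ref{eq:utility}.
\If{$\sum_{s\in S_e}|c_s|M_s>1$} flag $e$, and optionally compute $U_e$ by a forward pass.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Exact Utility Propagation}

For units $u=(l,i)$ and $w=(k,r)$, let $J_{w,u}\doteq[\mW_k\mD_{k-1}\cdots\mD_{l+1}\mW_{l+1}]_{r,i}$ if $k>l$, and $J_{w,u}\doteq0$ otherwise. For the analysis only, we define
\begin{align*}
\Delta_w\doteq\sum_{s\in S_e}J_{w,s}c_s,\qquad \veta_u\doteq\big(J_{w,u}/\gamma_w\big)_{w\in H\setminus S}.
\end{align*}
Like $c_s$, the quantity $\Delta_w$ depends on the weight $e$.

\begin{theorem}\label{thm:eup}
The following hold for every network, loss, sample, and tracked set.
\begin{enumerate}
\item[(a)] If $|\Delta_w|\le\gamma_w$ for all $w\in H\setminus S$, then $\hat U_e=U_e$. This is the case whenever $\sum_{s\in S_e}|c_s|\|\veta_s\|_\infty\le1$, and for every weight when $S=H$.
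\item[(b)] With probability at least $1-\delta$ over $\mG$,
\begin{align}
\|\veta_u\|_\infty\le M_u\le\|\veta_u\|_\infty+4\theta\|\veta_u\|\qquad\text{for all }u\in H.\label{eq:sketch}
\end{align}
On this event, $\hat U_e=U_e$ for all certified weights.
\item[(c)] Let $k_e$ be the number of $s\in S_e\setminus\{u\}$ with $c_s\ne0$. Computing all values and certificates takes one evaluation of $\ell$ per weight and $O\big(PN_w+qN^2+P\sum_ek_e\big)$ other operations.
\end{enumerate}
\end{theorem}

\begin{proof}
First, unrolling Eq.\ \ref{eq:recursion} gives $\vpsi_u=\sum_wJ_{w,u}\vz_w$. Hence $\vpsi_u[w]=J_{w,u}$ for $w\in S\cup Y$, and $\vy_u=\mG\veta_u$.

Next, consider the \emph{hybrid network} in which $e$ is removed and every untracked hidden unit $w$ after layer $l$ uses the affine activation $a\mapsto\sigma(a_w)+d_w(a-a_w)$. Let $\va_k+\vDelta'_k$ be its pre-activations in layer $k>l$. Then
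\begin{align*}
\vDelta'_{l+1}=c_u\mW_{l+1}\one_i,\qquad
\vDelta'_{k+1}=\mW_{k+1}\Big(\mD_k\vDelta'_k+\sum_{s=(k,r)\in S}\rho_s(\Delta'_s)\one_r\Big).
\end{align*}
Unrolling gives $\Delta'_w=J_{w,u}c_u+\sum_{s\in S_e\setminus\{u\}}J_{w,s}\rho_s(\Delta'_s)$. By induction on the layer, $\rho_s(\Delta'_s)=c_s$ and $\Delta'_w=\Delta_w$. Thus, $\hat U_e$ is the change of loss in the hybrid network. If $|\Delta_w|\le\gamma_w$ for all untracked $w$, each affine activation agrees with $\sigma$ at the point where it is evaluated. The hybrid network then performs the forward pass of $\mathcal{W}_{\neg e}$. Since $|\Delta_w|/\gamma_w\le\sum_s|c_s|\|\veta_s\|_\infty$, this proves (a).

For (b), a fixed vector $\vv$ satisfies $\big|\|\mG\vv\|^2-\|\vv\|^2\big|\le\theta\|\vv\|^2$ except with probability $2\exp(-q\theta^2/8)$ (Wainwright 2019, Chapter 2). We apply this to the at most $3N^2$ vectors $\hat{\veta}_u$ and $\hat{\veta}_u\pm\one_w$, where $\hat{\veta}_u=\veta_u/\|\veta_u\|$ and $\veta_u\ne\bm0$. By polarization, with probability at least $1-\delta$,
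\begin{align*}
\|\mG^\top\vy_u-\veta_u\|_\infty\le\theta\|\veta_u\|,\qquad \|\veta_u\|\le2\|\vy_u\|\le3\|\veta_u\|\qquad\text{for all }u.
\end{align*}
These give Eq.\ \ref{eq:sketch}, and then (a) applies to every certified weight.

Finally, Eq.\ \ref{eq:recursion} costs $O(PN_w)$ and each $M_u$ costs $O(qN)$. For each weight, we maintain the running sum $\sum_sc_s\vpsi_s$. Each $c_s$ is obtained from one of its coordinates, and the sum is updated at cost $O(P)$ only if $c_s\ne0$. This proves (c).
\end{proof}

\section{Guarantees}

In this section, we begin by bounding the number of passes at initialization. Then we study learned weights and compare EUP with all other procedures based on passes. Throughout, the input and hidden layers have width $n$, $m\le n$, and the activation is ReLU unless stated otherwise. \emph{With high probability} means with probability $1-O(n^{-10})$.

\subsection{EUP at Initialization}

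In the \emph{initialization setting}, the weights are independent $\mathcal{N}(0,2/n)$ variables (He et al.\ 2015) and $2\le L\le n^{1/10}$. The input is any fixed vector with $\|\vx\|^2=n$ and $\|\vx\|_\infty\le2\sqrt{\log n}$.

\begin{theorem}\label{thm:init}
There is an absolute constant $A$ for which the following holds in the initialization setting. Run EUP with $\gamma=A\log^{3/2}(n)/n$, $q=\lceil Ln\gamma\rceil$, and $\delta=n^{-10}$. With high probability, all weights are certified, $\hat U_e=U_e$ for all $e$, and
\begin{align*}
P=O\big(m+L\log^{3/2}n\big).
\end{align*}
If $\ell$ can be evaluated in $O(m)$ operations, the expected time, including forward passes for flagged weights, is $O\big(L(m+L\log^{3/2}n)N_w\big)$.
\end{theorem}

The proof is in Appendix \ref{app:init}. The exponent $3/2$ arises because the effect of a weight on a later unit is a product of an activation, a weight, and a Jacobian entry. Each can exceed its typical size by a factor of order $\sqrt{\log n}$.

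\subsection{EUP During Learning}

Learned weights are not independent, but UPGD perturbs them at every step. Its update is $w\leftarrow w-\alpha(\partial\mathcal{L}/\partial w+\xi)(1-\bar U)$, where $\xi\sim\mathcal{N}(0,\sigma_\xi^2)$ and $\bar U$ is the sigmoid of the ratio between the weight's utility trace and the largest trace. When the largest trace is positive, $1-\bar U\in[1/4,1]$. Suppose that the next sample is independent of the latest noise, and condition on everything except that noise. We then obtain the following setting with $\beta=\alpha\sigma_\xi\sqrt n$, whatever the earlier stream was.

In the \emph{learning setting}, the sample is fixed and $\mW_l=\bar{\mW}_l+\bm\Xi_l$, where the $\bar{\mW}_l$ are arbitrary fixed matrices. The entries of the $\bm\Xi_l$ are independent centered Gaussians with standard deviations in $[\beta/(4\sqrt n),\beta/\sqrt n]$. We fix $\lambda\ge1$ with $\|\bar{\mW}_l\|^2+\beta^2\le\lambda^2$ for $l<L$, and numbers $0<h_-\le h_+$. We define
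\begin{align*}
\Lambda\doteq L\lambda^{2L},\qquad\phi\doteq\frac{4\sqrt n}{\beta h_-},\qquad\mathcal{E}\doteq\{h_-\le\|\vh_l\|\le h_+\text{ for }0\le l\le L-2\}.
\end{align*}
We call a weight \emph{safe} if $3\sum_{s\in S_e}|c_s|\|\veta_s\|\le1$. By Theorem \ref{thm:eup}, a safe weight has $\hat U_e=U_e$, and it is certified whenever Eq.\ \ref{eq:sketch} holds.

\begin{theorem}\label{thm:learn}
In the learning setting, run EUP with $\gamma=K/(\phi N)$ for some $K>0$. Then $\E[\ind_{\mathcal{E}}|S|]\le K$, and the following hold.
\begin{enumerate}
\item[(a)] If $K\le N/\Lambda$, then for an absolute constant $C$,
\begin{align*}
\E\Big[\ind_{\mathcal{E}}\,\frac{\#\{\text{unsafe weights}\}}{N_w}\Big]\le\frac{CL\Lambda\lambda^2h_+^2}{\beta^2h_-^2}\cdot\frac1K.
\end{align*}
\item[(b)] If $|t_e|\prod_{k<L}\max(1,\|\mW_k\|)\le\gamma$ for all weights $e$ in the first $L-2$ layers, then $\hat U_e=U_e$ for all weights.
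\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:learn}. Suppose that $L$, $\lambda$, $\beta$, and $h_\pm/\sqrt n$ are constants. By (a), $O(m+1/\epsilon)$ passes give the exact utility of all but an $\epsilon$ fraction of the weights, in expectation on $\mathcal{E}$. Certifying them takes $O(\log(n/\delta))$ more passes. By (b), if the spectral norms are bounded and $|t_e|=O(\log n/\sqrt n)$, as at initialization, then $O(m+\sqrt n\log n)$ passes give all utilities.

\subsection{EUP Against Other Procedures}

A forward or backward pass multiplies each weight matrix, or its transpose, by one vector. We therefore define a \emph{$p$-pass procedure} to be a measurable, possibly randomized algorithm that accesses $\mW_3$ through at most $p$ adaptively chosen products $\mW_3\vv$ or $\mW_3^\top\vv$. It knows the sample and all other weights, has unlimited computation, and must output the utilities of the weights in $\mW_2$. The values $\hat U_e$ for these weights are obtained from $P+1$ such products.

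\begin{theorem}\label{thm:lower}
Let $m=1$ and let $\ell$ be the squared error. There is an absolute constant $c_0>0$ such that every $p$-pass procedure satisfies the following.
\begin{enumerate}
\item[(a)] In the initialization setting with $L\ge4$, if $p\le c_0L\log^{3/2}n$, then some output is wrong with high probability.
\item[(b)] Let $n$ and $B$ be powers of two with $1\le B\le n/\log^4n$, and let $K=\sqrt{n/B}$. There is an instance of the learning setting, independent of the procedure, with $L=4$, $\beta=\sqrt2$, $\lambda=\sqrt3$, $h_-=\sqrt{n/2}$, and $h_+=\sqrt{2n}$, in which the following hold with high probability. The event $\mathcal{E}$ occurs, and $|t_e|=O(\log n/\sqrt n)$ in the first two layers. If $p\le c_0K$, at least $c_0N_w/K$ outputs are wrong.
\item[(c)] With tanh activations, $L=4$, independent $\mathcal{N}(0,2/n)$ weights, and $\vx\ne\bm0$, if $p\le n-2$, then some output is wrong almost surely.
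\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (a) matches Theorem \ref{thm:init} in both width and depth. Part (b) matches the rate $1/K$ of Theorem \ref{thm:learn}(a) for $K$ between $\log^2n$ and $\sqrt n$. With $B=1$, it also matches Theorem \ref{thm:learn}(b) up to a factor $\log n$. Part (c) shows that for tanh, the $N+m$ passes used with $S=H$ are optimal up to a constant factor.

\section{Conclusion}

In this paper, we removed both assumptions on derivatives from utility propagation. We derived a recursion that tracks the units near their kinks and certifies that the others stay linear. In wide ReLU networks at initialization, it gives all true utilities in near-linear time with an optimal number of passes. For learned weights, the noise that UPGD injects to maintain plasticity also makes most true utilities cheap to compute. The limitations of these results are discussed in Appendix \ref{app:future}.

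\section*{References}
{\small
\hangin Bayati, M., \& Montanari, A.\ (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory}, \emph{57}(2).
\hangin Charikar, M., Chen, K., \& Farach-Colton, M.\ (2002). Finding frequent items in data streams. \emph{International Colloquium on Automata, Languages, and Programming}.
\hangin Du, S.\ S., Zhai, X., P\'oczos, B., \& Singh, A.\ (2019). Gradient descent provably optimizes over-parameterized neural networks. \emph{International Conference on Learning Representations}.
\hangin Elsayed, M., Farrahi, H., Dangel, F., \& Mahmood, A.\ R.\ (2024). Revisiting scalable Hessian diagonal approximations for applications in reinforcement learning. \emph{International Conference on Machine Learning}.
\hangin Elsayed, M., \& Mahmood, A.\ R.\ (2024). Addressing loss of plasticity and catastrophic forgetting in continual learning. \emph{International Conference on Learning Representations}.
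\hangin Griewank, A.\ (2013). On stable piecewise linearization and generalized algorithmic differentiation. \emph{Optimization Methods and Software}, \emph{28}(6).
\hangin Hanin, B., \& Rolnick, D.\ (2019). Complexity of linear regions in deep networks. \emph{International Conference on Machine Learning}.
\hangin He, K., Zhang, X., Ren, S., \& Sun, J.\ (2015). Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. \emph{International Conference on Computer Vision}.
\hangin Johnson, W.\ B., \& Lindenstrauss, J.\ (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, \emph{26}.
\hangin Kram\'ar, J., Lieberum, T., Shah, R., \& Nanda, N.\ (2024). AtP*: An efficient and scalable method for localizing LLM behaviour to components. \emph{arXiv:2403.00745}.
\hangin LeCun, Y., Denker, J., \& Solla, S.\ (1989). Optimal brain damage. \emph{Advances in Neural Information Processing Systems}, \emph{2}.
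\hangin Martens, J., Sutskever, I., \& Swersky, K.\ (2012). Estimating the Hessian by back-propagating curvature. \emph{International Conference on Machine Learning}.
\hangin Molchanov, P., Tyree, S., Karras, T., Aila, T., \& Kautz, J.\ (2016). Pruning convolutional neural networks for resource efficient inference. \emph{arXiv:1611.06440}.
\hangin Mozer, M.\ C., \& Smolensky, P.\ (1988). Skeletonization: A technique for trimming the fat from a network via relevance assessment. \emph{Advances in Neural Information Processing Systems}, \emph{1}.
\hangin Schost, \'E.\ (2004). There is no reverse derivation mode for discrete derivatives. Preprint, \'Ecole polytechnique.
\hangin Sotoudeh, M., \& Thakur, A.\ V.\ (2019). Computing linear restrictions of neural networks. \emph{arXiv:1908.06214}.
\hangin Spielman, D.\ A., \& Teng, S.-H.\ (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, \emph{51}(3).
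\hangin Sun, X., Woodruff, D.\ P., Yang, G., \& Zhang, J.\ (2019). Querying a matrix through matrix-vector products. \emph{arXiv:1906.05736}.
\hangin Wainwright, M.\ J.\ (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.
\hangin Wong, E., \& Kolter, J.\ Z.\ (2018). Provable defenses against adversarial examples via the convex outer adversarial polytope. \emph{International Conference on Machine Learning}.
\hangin Zhang, L., \& Wang, J.\ (2026). When attribution patching lies: Diagnosis and a second-order correction. \emph{arXiv:2606.09899}.
\hangin Zhang, L., Zheng, M., \& Wang, J.\ (2026). Correcting attribution patching with a few exact measurements. \emph{arXiv:2610.27393}.
\par}

\appendix

\section{Gaussian Estimates Near a Kink}

In the appendices, $C$ is an absolute constant that may change from line to line, and $\F_k$ is the sigma-field generated by $\mW_1,...,\mW_k$. In statements that hold with high probability, $n$ is large and we take union bounds over polynomially many events.

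Besides Gaussian tail bounds, we use two standard inequalities (see Wainwright 2019, Chapter 2). By Chernoff's bound, a sum of independent indicators with mean $M$ lies in $[M/2,2M]$ except with probability $2\exp(-M/8)$. By Bernstein's inequality, an average of $n$ independent variables with sub-exponential norm $O(1)$ is within $C\sqrt{\log n/n}$ of its mean except with probability $n^{-20}$.

A pre-activation and its change are correlated, because they use the same row of weights. The following lemma handles this dependence.

\begin{lemma}\label{lem:kink}
Let $(a,z)$ be jointly Gaussian with arbitrary means, $\operatorname{Var}(a)\ge\phi^{-2}$, and $\E[z^2]\le\nu^2$, where $\nu>0$. For every $\gamma>0$,
\begin{align*}
\E\Big[\frac{z^2}{a^2}\exp\Big(\frac{z^2}{8\nu^2}\Big)\ind\{|a|>\gamma\}\Big]\le\frac{16\phi\nu^2}{\gamma},\quad
\Pr(|a|\le|z|)\le6\phi\nu,\quad
\E\big[|z|\ind\{|a|\le|z|\}\big]\le11\phi\nu^2.
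\end{align*}
\end{lemma}

\begin{proof}
Write $a=a_0+a_1g$ and $z=z_0+z_1g+z_2g'$, where $g,g'$ are independent standard Gaussians and $a_1\ge1/\phi$. By the Cauchy--Schwarz inequality, $z^2\le\nu^2(1+g^2+g'^2)$. Since $\E[\exp(g'^2/4)]=\sqrt2$, every measurable $f\ge0$ satisfies
\begin{align*}
\E\Big[\exp\Big(\frac{z^2}{4\nu^2}\Big)f(a)\Big]\le\frac{\exp(1/4)}{\sqrt\pi}\int\exp(-g^2/4)f(a_0+a_1g)\,dg\le\phi\int f.
\end{align*}
For the first bound, use $z^2\le8\nu^2\exp(z^2/(8\nu^2))$ and $f(a)=a^{-2}\ind\{|a|>\gamma\}$. For the other two, use
\begin{align*}
\ind\{|a|\le|z|\}\le\exp\Big(\frac{z^2-a^2}{8\nu^2}\Big),\qquad|z|\le2\nu\exp\Big(\frac{z^2}{8\nu^2}\Big),
\end{align*}
and $f(a)=\exp(-a^2/(8\nu^2))$, whose integral is $\sqrt{8\pi}\,\nu<5.1\nu$.
\end{proof}

\section{Analysis of EUP at Initialization}\label{app:init}

\begin{proof}[Proof of Theorem \ref{thm:init}]
We take $A\ge2$. The constants $C$ below do not depend on $A$.

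First, we control the forward signals. For $u=(l,i)\in H$, let $\vv^u_l\doteq\one_i$ and $\vv^u_k\doteq\mD_k\mW_k\vv^u_{k-1}$, so that $J_{(k,r),u}=[\mW_k\vv^u_{k-1}]_r$. Given $\F_{k-1}$, the pairs $(a_{k,r},J_{(k,r),u})$ are independent over $r$ and centered Gaussian, with variances $2\|\vh_{k-1}\|^2/n$ and $2\|\vv^u_{k-1}\|^2/n$. Each pair has the same law as its negative. Hence, if $\vh_{k-1}\ne\bm0$, the conditional means of $\|\vh_k\|^2$ and $\|\vv^u_k\|^2$ are $\|\vh_{k-1}\|^2$ and $\|\vv^u_{k-1}\|^2$. By Bernstein's inequality, each layer changes these squared norms by a factor $1+O(\sqrt{\log n/n})$. Since $L\le n^{1/10}$, with high probability,
\begin{align}
n/2\le\|\vh_k\|^2\le2n,\qquad\|\vv^u_k\|^2\le2\qquad\text{for all $u$ and $k<L$}.\label{eq:norms}
\end{align}
When these bounds hold in layer $k-1$, each $a_{k,r}$ has conditional variance in $[1,4]$, and each $J_{(k,r),u}$ has conditional variance at most $4/n$. All conditional estimates for layer $k$ below are made on this event.

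With high probability, all activations are $O(\sqrt{\log n})$ and all weights are $O(\sqrt{\log n/n})$. Gaussian tails and Chernoff's bound thus give
\begin{align}
|J_{w,u}|\le\mu\doteq C\sqrt{\frac{\log n}{n}},\qquad|t_e|\le\tau\doteq\frac{C\log n}{\sqrt n},\qquad|S|\le2Ln\gamma.\label{eq:entries}
\end{align}
The last inequality gives the bound on $P$.

Next, we bound $\|\veta_u\|$. Fix a hidden layer $k$ after $u$, and let $X_r\doteq J_{(k,r),u}^2a_{k,r}^{-2}\ind\{|a_{k,r}|>\gamma\}$. We apply Lemma \ref{lem:kink} with $\phi=1$ and $\nu^2=4/n$, and set $\omega\doteq\gamma^2/(8\nu^2)$. Since $\omega X_r\le J_{(k,r),u}^2/(8\nu^2)$ and $\exp(x)\le1+x\exp(x)$,
\begin{align*}
\E[\exp(\omega X_r)\mid\F_{k-1}]\le1+16\omega\nu^2/\gamma=1+2\gamma.
\end{align*}
By independence and Markov's inequality, $\sum_rX_r\le3n\gamma/\omega=96/\gamma$ except with probability $\exp(-n\gamma)$. Hence, with high probability, $\|\veta_u\|^2\le96L/\gamma$ for all $u$. Moreover, $\theta\le C\sqrt{\log n/(Ln\gamma)}$, which is at most $1/2$ for large $n$. Eq.\ \ref{eq:sketch} now gives
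\begin{align}
M_u\le\frac\mu\gamma+4\theta\sqrt{\frac{96L}{\gamma}}\le\frac C\gamma\sqrt{\frac{\log n}{n}}.\label{eq:Mbound}
\end{align}

Now, we bound the effect of flips on later units. Fix $e$, and let $\Sigma\doteq\sum_{s\in S_e\setminus\{u\}}|c_s|$. We have $|c_u|\le|t_e|$. By Eq.\ \ref{eq:relu}, each term of $\Sigma$ is at most $|\Delta_s|\le\mu(|t_e|+\Sigma)$. Since $|S|\mu\le1/2$ for large $n$, summing gives $\Sigma\le2|S|\mu|t_e|\le|t_e|$. It also follows that
\begin{align}
|\Delta_w-J_{w,u}c_u|\le2|S|\mu^2|t_e|\le|t_e|/\sqrt n\qquad\text{for all }w.\label{eq:cascade}
\end{align}
From Eq.\ \ref{eq:Mbound}, we obtain
\begin{align*}
\sum_{s\in S_e}|c_s|M_s\le2\tau\cdot\frac C\gamma\sqrt{\frac{\log n}{n}}\le\frac CA.
\end{align*}
We fix $A$ so that this is at most $1/2$. Then every weight is certified and exact by Theorem \ref{thm:eup}. Moreover, $\Delta_w$ is the true change of each later pre-activation, and no untracked later unit is flipped.

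Finally, we bound the time. On the event above, Eq.\ \ref{eq:cascade} shows that a unit $s\ne u$ in layer $k$ can have $c_s\ne0$ only if $|a_s|\le2|t_eJ_{s,u}|$ or $|a_s|\le2|t_e|/\sqrt n$. By Lemma \ref{lem:kink}, these events have probability at most $C|t_e|/\sqrt n$ given $\F_{k-1}$. Since $\E\|\vh_l\|^2=n$, we have $\sum_e\E|t_e|\le N_w\sqrt{2/n}$. Summing over the at most $Ln$ units $s$, the expectation of $\sum_ek_e$ on this event is $O(LN_w)$. Theorem \ref{thm:eup}(c) and $N^2\le LN_w$ give the stated time. The complementary event has probability $O(n^{-10})$, and the time is always $O(n^5)$.
\end{proof}

\section{Analysis of EUP During Learning}\label{app:learn}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
For $k\le L-2$, let $\mathcal{E}_k\in\F_k$ be the event that the bounds defining $\mathcal{E}$ hold up to layer $k$. Given $\F_{k-1}$ and on $\mathcal{E}_{k-1}$, each $a_{k,r}$ is Gaussian with variance at least $\beta^2h_-^2/(16n)=\phi^{-2}$. It is therefore tracked with probability at most $\phi\gamma$, which gives $\E[\ind_{\mathcal{E}}|S|]\le K$.

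Every $\F_{k-1}$-measurable vector $\vv$ satisfies $\E[\|\mW_k\vv\|^2\mid\F_{k-1}]\le\lambda^2\|\vv\|^2$ for $k<L$. In layer $k$, both $(J_{w,u})_w$ and $(\Delta_w)_w$ have the form $\mW_k\vv$. For the latter, $\vv$ is the change of the activations in layer $k-1$ of the hybrid network. It is $\F_{k-1}$-measurable because tracking a unit depends only on that unit's pre-activation. All activations of the hybrid network are $1$-Lipschitz, and $|d_w|\le1$. Hence, for $e=(l,i,j)$ and $u=(l,i)$,
\begin{align*}
\sum_{w\in H}\E[J_{w,u}^2\mid\F_l]\le\Lambda,\qquad\sum_{w\in H}\E[\Delta_w^2\mid\F_l]\le\Lambda t_e^2.
\end{align*}
We apply Lemma \ref{lem:kink} to each unit $w$ given the earlier layers, taking $\nu^2$ to be the conditional second moment of $J_{w,u}$ or $\Delta_w$. With Eq.\ \ref{eq:relu}, this gives
\begin{align}
\E[\ind_{\mathcal{E}}\|\veta_u\|^2\mid\F_l]\le\Gamma\doteq\frac{16\phi\Lambda}{\gamma},\qquad
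\E\Big[\sum_{k>l}\ind_{\mathcal{E}_{k-1}}\sum_{s=(k,r)\in S}|c_s|\;\Big|\;\F_l\Big]\le11\phi\Lambda t_e^2.\label{eq:moments}
\end{align}
For $s$ in layer $k$, both $c_s$ and the event $s\in S$ are $\F_k$-measurable. The first bound, applied to $s$, gives $\E[\ind_{\mathcal{E}}\|\veta_s\|\mid\F_k]\le\ind_{\mathcal{E}_{k-1}}\sqrt\Gamma$.

If $e$ is unsafe, then $|c_u|\|\veta_u\|>1/6$ or $\sum_{s\in S_e\setminus\{u\}}|c_s|\|\veta_s\|>1/6$. By Markov's inequality and Eq.\ \ref{eq:moments},
\begin{align*}
\Pr(\mathcal{E},\ e\text{ unsafe}\mid\F_l)\le\ind_{\mathcal{E}_{l-1}}t_e^2\big(36\Gamma+66\phi\Lambda\sqrt\Gamma\big)\le53\,\ind_{\mathcal{E}_{l-1}}t_e^2\,\Gamma.
\end{align*}
The last step uses $\phi\Lambda\gamma=K\Lambda/N\le1$, which implies $\phi\Lambda\le\sqrt\Gamma/4$. Each column of $\mW_l$ has expected squared norm at most $\lambda^2$, so $\E[\ind_{\mathcal{E}_{l-1}}\sum_{i,j}t_{l,i,j}^2]\le\lambda^2h_+^2$. Since $\Gamma=256\,nN\Lambda/(\beta^2h_-^2K)$ and $nN\le N_w$, summing over layers proves (a).

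For (b), the Lipschitz property gives $|\Delta_w|\le|t_e|\prod_{k<L}\max(1,\|\mW_k\|)\le\gamma<\gamma_w$ for every untracked hidden unit $w$, so Theorem \ref{thm:eup}(a) applies. Weights in layer $L-1$ have no later hidden units and are always exact.
\end{proof}

\section{Lower Bounds on the Number of Passes}\label{app:lower}

We give the procedure the product $\mW_3\vh_2$ for free. Let $V$ be the span of $\vh_2$ and the vectors multiplied by $\mW_3$. Let $V'$ be the span of the vectors multiplied by $\mW_3^\top$. Thus, $\dim V\le p+1$ and $\dim V'\le p$.

For $e=(2,i,j)$, let $c_e$ be the change of $h_{2,i}$ when $e$ is removed, and let $a_L^e$ be the resulting output. Let $\vg$ and $\vg_e$ be the gradients of the output with respect to the third pre-activation vector, before and after the removal. We call $e$ \emph{regular} if $c_e\ne0$ and no hidden layer is identically zero before or after the removal.

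\begin{lemma}\label{lem:span}
In the three settings of Theorem \ref{thm:lower}, with the instance of Appendix \ref{app:instance} for part (b), the following holds almost surely. If $e=(2,i,j)$ is regular and the procedure outputs $U_e$ correctly, then $\one_i\in V$ or $\vg_e\in V'$.
\end{lemma}

\begin{proof}
In each setting, all weights are independent Gaussians of equal variance. We condition on the other matrices, the procedure's random choices, and the answers it receives. An isotropic Gaussian on an affine space, conditioned on a linear measurement chosen in advance, is an isotropic Gaussian on the resulting affine subspace. By induction over the queries, $\mW_3$ therefore has a density on the affine space $\mathcal{A}$ of matrices consistent with the answers. The directions of $\mathcal{A}$ are the matrices $\bm\Pi'\bm X\bm\Pi$, where $\bm\Pi$ and $\bm\Pi'$ project onto $V^\perp$ and $V'^\perp$.

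The output is constant on $\mathcal{A}$, so it is correct on a level set of $U_e$. Almost every point of a measurable set is a Lebesgue density point. At a density point of a level set, the derivative is zero if it exists. Hence, almost surely, a correct output and differentiability imply $\bm\Pi'(\nabla_{\mW_3}U_e)\bm\Pi=\bm0$.

A pre-activation in a layer $k\ge3$ has a density given $\F_{k-1}$ whenever the previous layer is nonzero, both before and after the removal. Thus, almost surely, for regular $e$ the function $U_e$ is differentiable at $\mW_3$ and $\ell'(a_L^e)\ne0$. Its gradient is
\begin{align*}
\nabla_{\mW_3}U_e=\ell'(a_L^e)\,\vg_e(\vh_2+c_e\one_i)^\top-\ell'(a_L)\,\vg\vh_2^\top.
\end{align*}
Since $\bm\Pi\vh_2=\bm0$, we conclude that $(\bm\Pi'\vg_e)(\bm\Pi\one_i)^\top=\bm0$.
\end{proof}

\subsection{ReLU Networks at Initialization}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
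We use the threshold $\gamma$ and the high-probability event of Appendix \ref{app:init}. Let $S'$ be the set of tracked units in layers $3,...,L-1$, and define
\begin{align*}
\gamma_0\doteq\log^{3/2}(n)/n,\qquad R\doteq\{s\in S':\gamma_0\le a_s\le1.25\gamma_0\}.
\end{align*}
By Eq.\ \ref{eq:norms} and Chernoff's bound in each layer, $|R|=\Omega(L\log^{3/2}n)$ with high probability. Also, $|R|\le|S'|\le n^{1/10+o(1)}$. We show that each unit of $R$ forces one more dimension into $V'$.

\textbf{The backward signals are independent.}
For $s=(k',r)\in S'$, let $\vb_s^{k'}\doteq\one_r$ and $\vb_s^{k-1}\doteq\mD_{k-1}\mW_k^\top\vb_s^k$ for $4\le k\le k'$. We write $\vb_s\doteq\vb_s^3$. Since $\va_k=\mW_k\mD_{k-1}\va_{k-1}$, we have $\langle\vb_s^k,\va_k\rangle=a_s$. Given $\va_1,...,\va_{L-1}$, we can write
\begin{align}
\mW_k=\va_k\vh_{k-1}^\top/\|\vh_{k-1}\|^2+\tilde{\mW}_k(\bm I-\mQ_{k-1}),\label{eq:condition}
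\end{align}
where $\mQ_{k-1}$ projects onto $\vh_{k-1}$ and the $\tilde{\mW}_k$ are independent matrices with independent $\mathcal{N}(0,2/n)$ entries. Since $\mD_{k-1}\vh_{k-1}=\vh_{k-1}$, it follows that
\begin{align*}
\vb_s^{k-1}=a_s\vh_{k-1}/\|\vh_{k-1}\|^2+(\mD_{k-1}-\mQ_{k-1})\tilde{\mW}_k^\top\vb_s^k.
\end{align*}
The first term has norm $O(\gamma/\sqrt n)$. The signs in each layer are fair coin flips, so with high probability $\mD_{k-1}-\mQ_{k-1}$ is an orthogonal projection of rank $n/2+O(\sqrt{n\log n})$.

The vectors $\vb_s^k$ are independent of $\tilde{\mW}_k$. As long as their norms are at most $2$, Bernstein's inequality shows that one step changes their inner products by $O(\sqrt{\log n/n})$. Each coordinate of $\vb_s^{k-1}$ is also $O(\sqrt{\log n/n})$, which bounds its inner products with the basis vectors that start in layer $k-1$. By downward induction, with high probability,
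\begin{align}
\big|\langle\vb_s,\vb_{s'}\rangle-\ind\{s=s'\}\big|\le CL\sqrt{\log n/n}\qquad\text{for all }s,s'\in S'.\label{eq:gram}
\end{align}
Since $|S'|L\sqrt{\log n/n}\to0$, this Gram matrix is strictly diagonally dominant. Hence, the $\vb_s$ are linearly independent.

\textbf{Each unit of $R$ can be flipped separately.}
We now condition instead on $\va_3$ and all matrices other than $\mW_3$, which fixes $R$ and the $\vb_s$. Eq.\ \ref{eq:condition} holds for $k=3$ under this conditioning. With high probability, for all $s\in R$ and all $i$,
\begin{align*}
J_{s,(2,i)}=\vb_s^\top\tilde{\mW}_3\one_i+\frac{h_{2,i}}{\|\vh_2\|^2}\big(a_s-\vb_s^\top\tilde{\mW}_3\vh_2\big)=\frac{\zeta_{i,s}}{\sqrt n}+O\Big(\frac{\log n}{n}\Big),
\end{align*}
where $\zeta_{i,s}\doteq\sqrt n\,\vb_s^\top\tilde{\mW}_3\one_i$. The vectors $(\zeta_{i,s})_{s\in R}$ are independent over $i$ and centered Gaussian, with covariances $2\langle\vb_s,\vb_{s'}\rangle$. We say that $i$ \emph{isolates} $r\in R$ if $a_{2,i}>0$ and
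\begin{align*}
-2\sqrt{\log n}\le\zeta_{i,r}\le-\tfrac32\sqrt{\log n},\qquad|\zeta_{i,s}|\le\tfrac34\sqrt{\log n}\quad\text{for all }s\in R\setminus\{r\}.
\end{align*}
By Eq.\ \ref{eq:gram}, the condition on $\zeta_{i,r}$ has probability $n^{-9/16-o(1)}$. Given any such value, each other $\zeta_{i,s}$ has mean $o(1)$ and variance at most $2+o(1)$. The remaining conditions therefore fail with probability at most $|R|n^{-9/64+o(1)}=o(1)$. At least $n/3$ indices have $a_{2,i}>0$ with high probability. By Chernoff's bound, every $r\in R$ is then isolated by at least $n^{2/5}$ indices.

Next, the $a_{1,j}$ and the $-\sqrt nW_{2,i,j}$ are independent $\mathcal{N}(0,2)$ variables. Each lies in $[\sqrt{\log n},1.04\sqrt{\log n}]$ with probability $n^{-1/4-o(1)}$. Hence, with high probability, every $i$ has a weight $e=(2,i,j)$ with
\begin{align*}
\log n/\sqrt n\le t_e\le1.1\log n/\sqrt n.
\end{align*}
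If $i$ isolates $r$, then $c_e=t_e$, and Eq.\ \ref{eq:cascade} gives
\begin{align*}
\Delta_r\le-(1.5-o(1))\gamma_0,\qquad|\Delta_s|\le(0.825+o(1))\gamma_0\quad\text{for all }s\in R\setminus\{r\}.
\end{align*}
Thus, removing $e$ flips $r$ and no other unit of $R$. By Eq.\ \ref{eq:norms}, each later hidden layer has an active untracked unit, which is not flipped. Hence, $e$ is regular.

\textbf{Counting dimensions.}
Let $\mD_k^e$ be the slope matrices after removing such a weight $e$. Telescoping gives
\begin{align*}
\vg_e-\vg=\sum_{k=3}^{L-1}\big(\mD_3\mW_4^\top\cdots\mD_{k-1}\mW_k^\top\big)(\mD^e_k-\mD_k)\mW_{k+1}^\top\mD^e_{k+1}\cdots\mD^e_{L-1}\mW_L^\top=\sum_{s\in S'\text{ flipped}}\pm\kappa_s\vb_s,
\end{align*}
where $\kappa_{(k,r)}\doteq[\mW_{k+1}^\top\mD^e_{k+1}\cdots\mD^e_{L-1}\mW_L^\top]_r$. For each fixed choice of nonzero slope matrices, this expression is a nonzero polynomial in the weights. There are finitely many choices, so almost surely all $\kappa_s$ are nonzero.

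Suppose that all outputs are correct. At most $p+1<n^{2/5}$ basis vectors lie in $V$. For each $r\in R$, we can therefore choose a weight $e(r)$ as above whose index $i$ isolates $r$ and has $\one_i\notin V$. Lemma \ref{lem:span} gives $\vg_{e(r)}\in V'$. Among the $\vb_s$ with $s\in R$, the expansion of $\vg_{e(r)}-\vg$ contains $\vb_r$ and no other. These $|R|$ differences are thus linearly independent, and they lie in $V'+\R\vg$. Hence $p\ge|R|-1$, which is a contradiction for small $c_0$.
\end{proof}

\subsection{ReLU Networks with Learned Weights}\label{app:instance}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $\vx$ be the all-ones vector, let all noise entries have variance $2/n$, and let $\bar{\mW}_1$, $\bar{\mW}_2$, and $\bar{\mW}_4$ be zero. Let $\bar{\mW}_3$ be block diagonal, with orthogonal $B\times B$ Hadamard blocks whose entries are $\pm B^{-1/2}$. The first two layers are as in the initialization setting, so Eq.\ \ref{eq:norms} and Eq.\ \ref{eq:entries} give the claims about $\mathcal{E}$ and $t_e$. We set $\gamma_0\doteq(nB)^{-1/2}=K/n\ge\log^2(n)/n$. The random statements below hold with high probability.

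First, we choose the units to flip. Call an index $i$ \emph{good} if $a_{2,i}\ge1$, and call a block good if it has at least $B/20$ good indices. At least $n/10$ indices are good, so the good blocks contain at least $n/20$ indices. Since $\|\bar{\mW}_3\vh_2\|^2\le2n$, at least $n/40$ indices $r$ in good blocks satisfy $[\bar{\mW}_3\vh_2]_r^2\le80$.

Given $\F_2$, each of these indices has $a_{3,r}\in[\gamma_0,2\gamma_0]$ independently with probability $\Omega(\gamma_0)$. Since $B\gamma_0\le1$, a block with $k$ of these indices contains such a unit with probability $\Omega(k\gamma_0)$. By Chernoff's bound, there is a set $R$ of $\Omega(K)$ units of layer $3$, in distinct good blocks, with pre-activations in $[\gamma_0,2\gamma_0]$.

Next, we find weights that flip them. A constant fraction of the $h_{1,j}$ lie in $[1,3]$. Hence, for every $i$ and either sign, there are $\Omega(n)$ weights $e=(2,i,j)$ for which $t_e$ has that sign and $3\le\sqrt n|t_e|\le4$. Fix $r\in R$ and a good index $i$ in its block, and choose the sign opposite to that of $\bar W_{3,r,i}$. Then $c_e=t_e$, and removing $e$ changes $\va_3$ by
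\begin{align*}
t_e\bar{\mW}_3\one_i+t_e\bm\Xi_3\one_i.
\end{align*}
The first term is at most $-3\gamma_0$ at $r$ and is zero on the rest of $R$. The entries of the second are $O(\sqrt{\log n}/n)=o(\gamma_0)$. Thus, each $r\in R$ has $\Omega(Bn)$ regular weights in its block that flip $r$ and no other unit of $R$.

Finally, for each of these weights, the restriction of $\vg_e$ to $R$ is $(W_{4,1,s}\ind\{s\ne r\})_{s\in R}$. As $r$ ranges over $R$, these vectors are almost surely linearly independent. At most $p$ of them are therefore restrictions of vectors in $V'$. Also, at most $p+1$ blocks contain an index with $\one_i\in V$. For the remaining $|R|-2p-1$ or more units $r$, Lemma \ref{lem:span} shows that all $\Omega(Bn)$ outputs are wrong. For small $c_0$, this gives $\Omega(KBn)=\Omega(N_w/K)$ wrong outputs.
\end{proof}

\subsection{Tanh Networks}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
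Fix $i$, condition on $\F_2$, and write $c_j$ for $c_{(2,i,j)}$. Almost surely, $c_1,...,c_n$ are distinct and nonzero, and $\vh_2$ is not parallel to $\one_i$. The pairs $(a_{3,r},W_{3,r,i})$ are then independent and have densities on $\R^2$. All weights $(2,i,j)$ are almost surely regular, and
\begin{align*}
[\vg_{(2,i,j)}]_r=W_{4,1,r}\tanh'(a_{3,r}+c_jW_{3,r,i}).
\end{align*}
For any $\vv\ne\bm0$, the analytic function $(a,w)\mapsto\sum_jv_j\tanh'(a+c_jw)$ is not identically zero. Indeed, its $k$-th derivative in $w$ at zero is $\tanh^{(k+1)}(a)\sum_jv_jc_j^k$, and the Vandermonde matrix of the $c_j$ is invertible. Hence, each row of the matrix $([\vg_{(2,i,j)}]_r)_{r,j}$ almost surely avoids any fixed hyperplane. The rows are independent, so the matrix is almost surely invertible.

This holds for all $i$ simultaneously. Since $\dim V\le n-1$, some $\one_i$ lies outside $V$. If all outputs were correct, Lemma \ref{lem:span} would give $V'=\R^n$, contradicting $p<n$.
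\end{proof}

\section{Future Works}\label{app:future}

Our cost bounds are asymptotic, and we have not measured EUP at practical widths. The constant in Theorem \ref{thm:learn} grows exponentially with the depth and as $\beta^{-2}$ when the noise is small. Theorem \ref{thm:lower}(b) shows that spectral norms alone cannot give a polylogarithmic bound for all weights, but the weights actually reached by UPGD may behave better than that instance. Our lower bounds concern exact values and access through passes. They do not cover approximation or algorithms that use the individual entries of $\mW_3$. Finally, we assumed that a weight feeds a single unit, and extending EUP to shared weights, as in convolutional layers, remains open.

\end{document}
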